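# AN ELEMENTARY PROOF OF THE BOUNDARY CRITERION FOR CALMNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henrion, Jourani, and Outrata gave a coderivative condition for the calmness of $M(y)=S(y)\cap C$ in finite dimensions, where $S$ has closed graph and the closed set $C$ is regular and semismooth at the reference point. Their condition involves only the boundary of the normal cone to $C$. We prove their theorem, with unchanged assumptions, by minimizing one explicit function and differentiating it at the minimizer. No variational principle, nonsmooth calculus rule, or distinction of cases is needed.

**Key words.** calmness, multifunctions, coderivatives, semismooth sets, penalization

**AMS subject classifications.** 49J52, 49J53, 90C31

## 1. Introduction.

Calmness bounds the distance from solutions of a perturbed system to the solution set of the unperturbed one. A multifunction $M:\mathbb R^p\rightrightarrows\mathbb R^k$ is *calm* at a point $(\bar y,\bar x)$ of its graph $\operatorname{Gph}M$ if, for some $L>0$ and some neighborhoods $\mathcal V$ of $\bar y$ and $\mathcal U$ of $\bar x$,

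$$d(x,M(\bar y))\le L\|y-\bar y\|\qquad\forall y\in\mathcal V,\ \forall x\in M(y)\cap\mathcal U.$$

The stronger Aubin property, in which $\bar y$ may vary too, is characterized for closed graphs by Mordukhovich's coderivative criterion [10]. For an intersection

$$M(y)=S(y)\cap C,\tag{1.1}$$

with $\operatorname{Gph}S$ and $C$ closed, that criterion leads to a sufficient condition relating the coderivative of $S^{-1}$ to the normal cone $N_C(\bar x)$. Extending [5], Henrion, Jourani, and Outrata [4, Theorem 3.2] showed that, for calmness, it suffices to test the *boundary* of this cone, provided that $C$ is regular and semismooth at $\bar x$.

The proof in [4] applies Ekeland's principle on $\operatorname{Gph}M$ and then the optimality conditions for a nonsmooth problem. The resulting normal to $\operatorname{Gph}M$ must be split by the intersection rule. This produces three successive alternatives: the qualification condition of that rule holds or fails, the multipliers are bounded or unbounded, and their limit is zero or nonzero.

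General criteria for calmness, or equivalently for metric subregularity of the inverse, were later obtained by Ioffe and Outrata [7], Gfrerer [2], and Kruger, Luke, and Thao [8], among others. The shortest alternative to the proof in [4] that we know applies Gfrerer's criterion to $x\mapsto S^{-1}(x)\times(x-C)$, computes the normals to the graph of this mapping, and finishes with the boundary argument of [4]. The main work then lies in the general criterion. The proofs of such criteria known to us again combine Ekeland's principle with a sum rule; see, e.g., [8].

The proof below needs none of these results. It lets a point of $\operatorname{Gph}S$ and a point of $C$ move independently, and minimizes a Euclidean residual plus a quadratic term. The weight of that term keeps the residual nonzero at the minimizer. The function is therefore differentiable there, and its two partial gradients supply the two required normals, already separated and normalized. Apart from definitions, we use only compactness and the first-order condition for a differentiable function.

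The ingredients have well-known sources. Minimizing a Euclidean residual plus a square is Mordukhovich's method of metric approximations [9], familiar from the proof of the finite-dimensional extremal principle [11, Theorem 2.8]. Hiriart-Urruty [6] replaced Ekeland's argument in finite dimensions by direct minimization, and smooth perturbations are the idea behind the principle of Borwein and Preiss [1]. Proposition 3.1 below is the boundary argument of [4, Proposition 3.1], and we prove it in full. Our contribution is the resulting direct proof of the theorem of [4].

Section 2 contains the definitions, section 3 the proof, and section 4 two variants that follow from the same argument.

## 2. Notation and basic concepts.

All norms, including those on product spaces, are Euclidean. This does not affect calmness. We write $\mathbb B$ for the closed unit ball, $\operatorname{bd}$ for the topological boundary, and $d_A(x)=d(x,A)$ for the distance from $x$ to $A$.

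Let $A$ be a closed set and $x\in A$. The *regular normal cone* $\widehat N_A(x)$ consists of the vectors $x^*$ with

$$\langle x^*,x'-x\rangle\le o(\|x'-x\|)\qquad\text{as }x'\to x,\ x'\in A.$$

The *limiting normal cone* $N_A(x)$ consists of all limits of sequences $x_n^*\in\widehat N_A(x_n)$ with $x_n\in A$ and $x_n\to x$. The set $A$ is *regular* at $x$, in the sense of Clarke, if $N_A(x)=\widehat N_A(x)$ [12, Definition 6.4].

The symbol $\partial$ denotes the limiting subdifferential. We need only that $\partial f(x)$ contains every $x^*$ with $f(w)\ge f(x)+\langle x^*,w-x\rangle+o(\|w-x\|)$. Written out for $S^{-1}$, the definition of the coderivative is

$$x^*\in D^*S^{-1}(\bar x,\bar y)(y^*)\iff(-y^*,x^*)\in N_{\operatorname{Gph}S}(\bar y,\bar x).\tag{2.1}$$

DEFINITION 2.1 ([5], [4, Definition 2.2]). *A closed set $A$ is semismooth at $\bar x\in A$ if $\langle x_n^*,h\rangle\to0$ whenever $x_n\in A\setminus\{\bar x\}$, $x_n\to\bar x$, $(x_n-\bar x)/\|x_n-\bar x\|\to h$, and $x_n^*\in\partial d_A(x_n)$.*

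This property is now also called semismoothness\* [3, Remark 3.10].

Two standard facts follow directly from the definitions. First, if $x$ minimizes $f$ over $A$ and $f$ is differentiable at $x$, then

$$-\nabla f(x)\in\widehat N_A(x),\tag{2.2}$$

because $0\le f(x')-f(x)=\langle\nabla f(x),x'-x\rangle+o(\|x'-x\|)$ for $x'\in A$. Second,

$$\widehat N_A(x)\cap\mathbb B\subseteq\partial d_A(x).\tag{2.3}$$

Indeed, let $x^*$ belong to the left-hand side, and let $w'$ be a point of $A$ nearest to $w$. Then $\|w'-x\|\le2\|w-x\|$, so

$$\langle x^*,w-x\rangle=\langle x^*,w-w'\rangle+\langle x^*,w'-x\rangle\le d_A(w)+o(\|w-x\|).$$

## 3. The boundary criterion for calmness.

The assumptions of regularity and semismoothness enter only through the following observation.

PROPOSITION 3.1 (cf. [4, Proposition 3.1]). *Let $C\subseteq\mathbb R^k$ be closed, and regular and semismooth at $\bar x\in C$. If $z_n\in C\setminus\{\bar x\}$, $z_n\to\bar x$, and $c_n\in\widehat N_C(z_n)$, $c_n\to c$, then $c\in\operatorname{bd}N_C(\bar x)$.*

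*Proof.* By definition, $c\in N_C(\bar x)$. Along a subsequence, $(z_n-\bar x)/\|z_n-\bar x\|$ tends to a unit vector $h$. Choose $\rho>0$ with $\rho\|c_n\|\le1$ for all $n$. Then $\rho c_n\in\partial d_C(z_n)$ by (2.3), and semismoothness gives $\langle c,h\rangle=0$. For every $t>0$ we thus have $\langle c+th,h\rangle=t>0$, so that $c+th\notin\widehat N_C(\bar x)=N_C(\bar x)$. Let $t\downarrow0$. $\square$

We can now prove the theorem of Henrion, Jourani, and Outrata.

THEOREM 3.2 ([4, Theorem 3.2]). *Let $S:\mathbb R^p\rightrightarrows\mathbb R^k$ have closed graph, let $C\subseteq\mathbb R^k$ be closed, and define $M$ by (1.1). Let $(\bar y,\bar x)\in\operatorname{Gph}M$, with $C$ regular and semismooth at $\bar x$. Suppose that*

$$x^*\in D^*S^{-1}(\bar x,\bar y)(y^*)\cap\big(-\operatorname{bd}N_C(\bar x)\big)\quad\Longrightarrow\quad y^*=0,\ x^*=0.\tag{3.1}$$

*Then $M$ is calm at $(\bar y,\bar x)$.*

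Condition (3.1) says that the intersection is empty for $y^*\ne0$, and is empty or $\{0\}$ for $y^*=0$. This is exactly the hypothesis in [4].

*Proof.* Translate so that $(\bar y,\bar x)=(0,0)$, and suppose that $M$ is not calm there. Then there are $x_n\to0$ and $y_n$ with

$$x_n\in S(y_n)\cap C,\qquad\delta_n:=d(x_n,M(0))>n\|y_n\|.$$

Since $0\in M(0)$, we have $0<\delta_n\le\|x_n\|\to0$. Consider the problem

$$\min\left\{\|(y,u-x)\|+\frac{\|x-x_n\|^2}{n\delta_n}\ \middle|\ (y,u)\in\operatorname{Gph}S,\ x\in C\right\}.\tag{3.2}$$

The feasible set is nonempty and closed, and the objective is continuous with bounded sublevel sets. Hence there is a solution $(v_n,u_n,z_n)$. Put $r_n:=\|(v_n,u_n-z_n)\|$. Comparison with the feasible point $(y_n,x_n,x_n)$ gives

$$r_n+\frac{\|z_n-x_n\|^2}{n\delta_n}\le\|y_n\|<\frac{\delta_n}{n}.\tag{3.3}$$

Thus $r_n<\delta_n/n$ and $\|z_n-x_n\|<\delta_n$. It follows that $(v_n,u_n,z_n)\to0$ and, by the definition of $\delta_n$, that $z_n\notin M(0)$. In particular $z_n\ne0$. Also $r_n>0$, since $r_n=0$ would give $z_n=u_n\in S(0)\cap C=M(0)$.

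The objective of (3.2) is therefore differentiable at the solution. Define the unit vector $(a_n,b_n):=(v_n,u_n-z_n)/r_n$. Applying (2.2) in the variables $(y,u)$, and then in the variable $x$, we obtain

$$-(a_n,b_n)\in\widehat N_{\operatorname{Gph}S}(v_n,u_n),\qquad c_n:=b_n-\frac{2(z_n-x_n)}{n\delta_n}\in\widehat N_C(z_n).\tag{3.4}$$

Along a subsequence, $(a_n,b_n)$ tends to a unit vector $(a,b)$, and $c_n\to b$ because $\|c_n-b_n\|<2/n$. The first inclusion in (3.4), together with (2.1), gives $-b\in D^*S^{-1}(0,0)(a)$. The second, together with Proposition 3.1, gives $b\in\operatorname{bd}N_C(0)$. Now (3.1) forces $(a,b)=(0,0)$, a contradiction. $\square$

REMARK 3.3. *The weight $1/(n\delta_n)$ is large enough to keep $z_n$ outside $M(0)$, and small enough for the gradient of the quadratic term at $z_n$ to tend to zero. Since the residual in (3.2) is not squared, $(a_n,b_n)$ has norm one. This is why unbounded or vanishing multipliers need no separate treatment.*

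## 4. Consequences of the argument.

We record two variants, without claiming priority for their statements. The first allows the constraint $x\in C$ to be perturbed as well.

COROLLARY 4.1. *Under the assumptions of Theorem 3.2, there are $L>0$ and a neighborhood $\mathcal U$ of $\bar x$ such that*

$$d(x,M(\bar y))\le L\|(y-\bar y,u-x)\|\qquad\forall(y,u)\in\operatorname{Gph}S,\ \forall x\in C\cap\mathcal U.$$

*Proof.* Again let $(\bar y,\bar x)=(0,0)$. If the assertion fails, there are $(y_n,w_n)\in\operatorname{Gph}S$ and $x_n\in C$ with $x_n\to0$ and

$$\delta_n:=d(x_n,M(0))>n\|(y_n,w_n-x_n)\|.$$

Compare a solution of (3.2) with $(y_n,w_n,x_n)$. This gives (3.3) with $\|(y_n,w_n-x_n)\|$ as its middle term. The rest of the proof of Theorem 3.2 applies unchanged. $\square$

The second variant moves the semismoothness assumption from $C$ to $S$. Its proof follows the directional viewpoint of [2].

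COROLLARY 4.2. *Theorem 3.2 remains true if semismoothness of $C$ at $\bar x$ is replaced by semismoothness of $\operatorname{Gph}S$ at $(\bar y,\bar x)$, all other assumptions being kept.*

*Proof.* In the proof of Theorem 3.2, semismoothness was used only to show that $b\in\operatorname{bd}N_C(0)$. Keep the notation of that proof, and pass to a subsequence along which $z_n/\|z_n\|\to h$. With $t_n:=\|z_n-x_n\|<\delta_n$, inequality (3.3) and the bound $\delta_n\le\|x_n\|$ give

$$r_n<\frac{\delta_n^2-t_n^2}{n\delta_n}\le\frac{2(\delta_n-t_n)}{n}\le\frac{2\|z_n\|}{n}.$$

Hence $(v_n,u_n)/\|z_n\|\to(0,h)$. So $(v_n,u_n)\ne0$ for large $n$, and $(v_n,u_n)/\|(v_n,u_n)\|\to(0,h)$.

By (3.4) and (2.3), $-(a_n,b_n)\in\partial d_{\operatorname{Gph}S}(v_n,u_n)$. Semismoothness of $\operatorname{Gph}S$ therefore yields $\langle b,h\rangle=0$. As in Proposition 3.1, we have $b\in N_C(0)$, while $b+th\notin\widehat N_C(0)=N_C(0)$ for all $t>0$. Thus $b\in\operatorname{bd}N_C(0)$. $\square$
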